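# Structure Learning of Similar Ising Models without Vertex Correspondence: Sharp Thresholds for Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many samples are saved by learning similar Ising models jointly when the correspondence between their vertices is unknown. The graphs are $K$ randomly relabeled copies of one uniformly random $d$-regular graph on $p$ vertices. The models have no external field and a known coupling $\lambda>0$. The objective is to recover all but a vanishing fraction of the edges, with no limit on computation. For every fixed $d\ge4$ and $\lambda>0$, one graph has the sharp sample threshold $n_{\rm s}=(\log p)/I$, where $I$ is an explicit mutual information on the $d$-regular tree. For fixed $K$ and the best allocation of samples, the sharp threshold on the total is $(1+2(K-1)/d)\,n_{\rm s}$. Thus, at every temperature, exactly a fraction $1-2/d$ of the saving from pooling survives the loss of all labels. When $K\to\infty$, slightly more than $(2/d)\,n_{\rm s}$ samples per graph suffice, although no positive fraction of any graph can then be recovered from its own samples.**

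## I. Introduction

An undirected graphical model records which variables in a system interact directly, and structure learning is the task of inferring these interactions from samples. When several networks have a common wiring, samples from one carry information about the others. Sihag and Tajer [1] asked how many samples this saves for Ising models. They assumed that it is known which vertex of one network corresponds to which vertex of the other. This information may be missing, as with neurons recorded in different animals or separately anonymized copies of a network. The samples then cannot be pooled, and there are no observed graphs to align.

For a single Ising model of bounded degree, necessary and sufficient sample sizes of order $\log p$ are given in [2], with constants that do not match. Necessary conditions for approximate recovery appear in [3], and random graphs are treated in [4] and [5].

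Joint learning of models with a common subgraph is analyzed in [1], [6], and [7]. Meta learning and transfer learning of Ising models are studied in [8] and [9]. All of these works use a common labeling of the vertices.

Unknown labelings have been studied in graph matching [10], database alignment [11], Gaussian covariance alignment [12], and two-sample testing of networks [13]. The closest results are the all-or-nothing thresholds for planted subgraphs in [14], where each pair of vertices is observed with independent noise. That independence is absent here. All $\binom p2$ empirical correlations come from only $O(p\log p)$ bits, and the model may have long-range order.

This paper finds the exact leading-order value of unlabeled similarity for random regular graphs of degree $d\ge4$, at every temperature. The first graph costs $(\log p)/I$ samples, and each further copy costs a fraction $2/d$ of that. Both thresholds are all-or-nothing. We are not aware of an earlier determination of the constant at all temperatures even for one graph.

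The main step is a second-moment bound for a spin system on a random regular graph whose number of states is polynomial in $p$. For a fixed number of states, Galanis, Štefankovič, and Vigoda [15] control such moments by induced matrix norms. We combine their idea with a covering argument and a convex optimization that balances vertex weights. We also handle the dependence caused by using the same samples under two labelings.

## II. Graph Model

Let $V=\{1,\dots,p\}$, let $d\ge3$ with $dp$ even, and put $m=dp/2$. Let $\mathcal G$ be the set of simple $d$-regular graphs on $V$. The Ising model on $G=(V,E)\in\mathcal G$ is

$$f_G(X)=\frac1{Z_G}\exp\Big(\lambda\sum_{vw\in E}X_vX_w\Big),\qquad X\in\{-1,1\}^V,\tag{1}$$

where each edge is counted once. The parameters $d$ and $\lambda>0$ are fixed and known, and $p\to\infty$. Logarithms are natural.

Let $\xi(t)=\operatorname{artanh}(\tanh\lambda\tanh t)$, and let $h\ge0$ be the largest solution of $h=(d-1)\xi(h)$. Thus $h=0$ exactly when $(d-1)\tanh\lambda\le1$. Define a law on two spins by

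$$\mu_2(a,b)\propto e^{\lambda ab+h(a+b)}.$$

Let $\mu$ be its marginal, and put $\kappa(a,b)=\mu_2(a,b)/(\mu(a)\mu(b))$. The results are expressed through

$$I=\sum_{a,b}\mu_2(a,b)\log\kappa(a,b)>0,\qquad n_{\rm s}=\frac{\log p}{I}.\tag{2}$$

The number $I$ is the mutual information between neighboring spins in the plus state of the infinite $d$-regular tree.

## III. Problem Formulation

### A. Graph Similarity Model

**Definition 1.** *Graphs $G_1,\dots,G_K$ are unlabeled copies if $G_1$ is uniform on $\mathcal G$ and the others are obtained from it by independent, uniformly random permutations of $V$.*

We write $G_i=(V,E_i)$ and $\mathbf G=(G_1,\dots,G_K)$. The isomorphism class of $G$ is $[G]$. In the language of [1], the shared cluster is the whole graph, but the correspondence is withheld. The number $K$ may depend on $p$ unless stated otherwise.

### B. Recovery Criteria

A decoder receives $n_i$ independent samples from $f_{G_i}$ for each $i$. It returns labeled graphs $\hat G_i=(V,\hat E_i)\in\mathcal G$. Define

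$$\mathsf{err}=\min_{\text{decoders}}\ \frac1{Km}\sum_{i=1}^K\mathbb E\,|E_i\setminus\hat E_i|.\tag{3}$$

*Almost exact recovery* means $\mathsf{err}\to0$. This criterion averages over the graphs and tolerates a vanishing fraction of errors, whereas [1] considers worst-case exact recovery. As in [1], $D$ denotes the total number of samples saved relative to learning the graphs separately.

## IV. Main Results

### A. Sufficient Conditions

**Theorem 1** (All temperatures). *Let $d\ge4$, $\lambda>0$, and $\varepsilon>0$.*

*(a) If $n_1\ge(1+\varepsilon)n_{\rm s}$ and $n_i\ge(2/d+\varepsilon)n_{\rm s}$ for $i\ge2$, then $\mathsf{err}\to0$. For $K=1$ this also holds when $d=3$.*

*(b) If $n_i\ge(2/d+\varepsilon)n_{\rm s}$ for every $i$, then*

$$\mathsf{err}\le\frac{C}{\varepsilon K}+o(1),$$

*where $C$ depends only on $d$ and $\lambda$. In particular, $\mathsf{err}\to0$ if $K\to\infty$, however slowly.*

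In part (a), one graph is learned from its own samples and acts as a template. In part (b), there is no template. The size of $n_{\rm s}$ depends on the regime.

1. **$(d-1)\tanh\lambda\le1$:** Here $I=\lambda\tanh\lambda-\log\cosh\lambda$. For $\lambda=\beta/d$ with $\beta\le1$ and $d$ large, one graph needs about $2\beta^{-2}d^2\log p$ samples. Each further copy needs only about $4\beta^{-2}d\log p$.
2. **$(d-1)\tanh\lambda>1$:** The model is magnetized, and $I\sim4\lambda e^{-4\lambda(d-1)}$ as $\lambda\to\infty$. Both costs become exponential in $\lambda$, and their ratio remains $2/d$.

To describe other allocations, define

$$\mathcal C=\Big\{c\in\mathbb R^K:\ c_i\ge\frac2d\ \text{for all } i,\quad\sum_ic_i\ge1+\frac{2(K-1)}d\Big\}.$$

**Theorem 2** (Weak coupling). *Let $d\ge3$ and $d\lambda\le1/10$. Fix $K$, $c\in\mathcal C$, and $\varepsilon>0$. If $n_i\ge(c_i+\varepsilon)n_{\rm s}/(1-6d\lambda)$ for every $i$, then $\mathsf{err}\to0$.*

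For two equally sampled graphs, one can take $c_1=c_2=1/2+1/d$.

### B. Necessary Conditions

**Theorem 3** (All temperatures). *Let $d\ge3$ and $\lambda>0$. If $\mathsf{err}\to0$, then*

$$\frac1K\sum_in_i\ge\Big(\frac1K+\frac2d\Big(1-\frac1K\Big)-o(1)\Big)n_{\rm s}.$$

*If $K$ is fixed, then also $n_i\ge(2/d-o(1))n_{\rm s}$ for every $i$.*

For fixed $K$, therefore, no point outside $\mathcal C$ is achievable. Below the two basic thresholds, recovery fails completely.

**Theorem 4** (No partial recovery). *Let $\lambda,\varepsilon>0$ and let $G$ be uniform on $\mathcal G$. Every estimate $\hat G\in\mathcal G$ satisfies $\mathbb E|E\cap\hat E|=o(p)$ in each of the following cases.*

*(a) $d\ge3$, and $\hat G$ uses only $n\le(1-\varepsilon)n_{\rm s}$ samples from $f_G$.*

*(b) $d\ge4$, and $\hat G$ uses only $[G]$ and $n\le(2/d-\varepsilon)n_{\rm s}$ samples from $f_G$.*

Case (b) covers a decoder with unlimited samples from any number of other unlabeled copies.

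### C. Exact Sample Complexity

Theorems 1(a) and 3 give the following.

**Corollary 1.** *Fix $d\ge4$, $\lambda>0$, and $K$. The sharp threshold for almost exact recovery on the total number of samples, optimized over allocations, is*

$$\Big(1+\frac{2(K-1)}d\Big)\frac{\log p}I .$$

*To leading order, the saving is $D=(K-1)(1-2/d)(\log p)/I$.*

**TABLE I.** Sharp thresholds for $d\ge4$ and every $\lambda>0$.

| Setting | Threshold |
|---|---|
| Separate learning, $K$ fixed | $Kn_{\rm s}$ in total |
| Known correspondence, $K$ fixed | $n_{\rm s}$ in total |
| Unknown correspondence, $K$ fixed | $(1+2(K-1)/d)\,n_{\rm s}$ in total |
| Unknown correspondence, equal sampling, $K\to\infty$ | $(2/d)\,n_{\rm s}$ per graph |

## V. Proofs

Throughout, $G$ is uniform on $\mathcal G$. We write $\mathsf H$, $\mathsf I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy. The central statement is the following.

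**Proposition 1.** *Fix $\gamma\in(0,2/d)$, and let $x$ consist of $n$ samples from $f_G$.*

*(a) If $d\ge3$ and $n=\lfloor(1-\gamma)n_{\rm s}\rfloor$, then $\mathsf H(G\mid x)\le\gamma m\log p+o(p\log p)$.*

*(b) If $d\ge4$ and $n=\lfloor(2/d-\gamma)n_{\rm s}\rfloor$, then $\mathsf H(G\mid x,[G])\le\gamma m\log p+o(p\log p)$.*

### A. Preliminaries

We use these known facts.

**(F1)** We have $|\mathcal G|=p^me^{O(p)}$. With probability tending to one, $G$ is $d$-connected, and every set $U$ of at most $p/2$ vertices has at least $c_d|U|$ boundary edges, where $c_d>0$. For each fixed $\ell$, with probability tending to one, all but $o(p)$ balls of radius $\ell$ are trees [16], [17].

**(F2)** The plus state $\nu$ on the $d$-regular tree is the tree-indexed Markov chain with edge marginal $\mu_2$. Its tail $\sigma$-field is trivial, and it is the unique Gibbs measure when $h=0$ [18, Ch. 12].

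**(F3)** Let $h>0$, and consider $d$-regular graphs with the expansion and local tree properties in (F1). Fix $\ell$. For all but $o(p)$ vertices $v$, the marginal of $f_G(\,\cdot\mid\sum_wX_w>0)$ on the radius-$\ell$ ball around $v$ is within $o(1)$ in total variation of the corresponding marginal of $\nu$ [19, Thm. 2.4].

We also use the variational inequality

$$\mathbb E_P\log F\le \mathrm{KL}(P\|Q)+\log\mathbb E_QF\qquad(F>0).\tag{4}$$

Put $r=d/(d-1)$. Direct calculation gives

$$\mu(a)\propto e^{rha},\qquad\kappa(a,b)\propto e^{\lambda ab-h(a+b)/(d-1)}.$$

Since $G$ is regular, it follows that

$$f_G(X)=\tilde Z_G^{-1}\prod_v\mu(X_v)\prod_{vw\in E}\kappa(X_v,X_w)\tag{5}$$

for a normalizing constant $\tilde Z_G$.

Write $\kappa(a,b)=1+\theta\chi(a)\chi(b)$, where $\chi$ has mean zero and variance one under $\mu$, and $\chi(-1)>0$. Then $\theta>0$. All moments of $\chi$ are nonnegative because $\mu(-1)\le1/2$. Expanding the product over edges, as in [20], gives

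$$\tilde Z_G=\sum_{F\subseteq E}\theta^{|F|}\prod_v\mathbb E_\mu\chi^{\deg_F(v)}\ge1.\tag{6}$$

Norms, means, and inner products of functions on a cube $\{-1,1\}^j$ are taken under $\mu^j$. A kernel $A$ acts on a function by $Ag(y)=\mathbb E_{y'}A(y,y')g(y')$. It acts on a measure by $A\omega(y)=\sum_{y'}A(y,y')\omega(y')$.

The next lemma is an instance of the relation between tree fixed points and matrix norms in [15].

**Lemma 1.** *For every $j$ and $g\ge0$, we have $\|\kappa^{\otimes j}g\|_d\le\|g\|_r$.*

*Proof.* Since $r\le d$, the inequality tensorizes by Minkowski's integral inequality [21], so let $j=1$. The kernel $\kappa$ is positive semidefinite. By duality and Cauchy–Schwarz, it suffices to prove $\langle g,\kappa g\rangle\le\|g\|_r^2$.

By homogeneity and continuity, take $g(a)=e^{(t-h)a}$. Then $\log(\langle g,\kappa g\rangle/\|g\|_r^2)=F(t)-F(h)$, where

$$F(t)=\log\sum_{a,b}e^{\lambda ab+t(a+b)}-\frac2r\log\cosh(rt).$$

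This function is even, and $F'(t)=2\tanh(t+\xi(t))-2\tanh(rt)$ has the sign of $\xi(t)-t/(d-1)$. The function $\xi$ is concave on $[0,\infty)$, so $F$ increases on $[0,h]$ and decreases afterwards. Hence $F(t)\le F(h)$. ∎

### B. Statistics of the Samples

We first normalize the sign of each sample $X$. If $h=0$, put $\tilde X=X$. If $h>0$, let $\tilde X$ be whichever of $\pm X$ has positive sum, with ties broken by $\tilde X_1=1$. No information about $G$ is lost because $f_G$ is even. Let $P_G$ be the law of $\tilde X$ given $G$.

Any given value of $\sum_vX_v$ has probability $O(p^{-1/2})$. To see this, condition on the complement of an independent set of linear size. The remaining spins are independent, with probabilities bounded away from zero and one. By (F1)–(F3), $P_G$ therefore converges locally to $\nu$, in the sense of (F3), for every $\lambda>0$.

Given $n=\Theta(\log p)$ normalized samples, let $x_v\in\Omega=\{-1,1\}^n$ list the spins at $v$, and write $x=(x_v)_{v\in V}$. Define

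$$B=e^{nI},\qquad k=\min\{\kappa^{\otimes n},B\},\qquad W_G(x)=\prod_{vw\in E}k(x_v,x_w).$$

The kernel $k$ is symmetric, and its row means are at most one. Both $k$ and $k\otimes k$ satisfy the inequality of Lemma 1, by pointwise domination.

Finally, given $G$, let $\delta_\ell(v)$ be the expected relative entropy, with respect to $\mu$, of the law of $\tilde X_v$ conditional on all spins at distance at least $\ell$ from $v$.

**Lemma 2.**

*(i) $\lim_{\ell\to\infty}\limsup_{p\to\infty}p^{-1}\mathbb E\sum_v\delta_\ell(v)=0$.*

*(ii) $\mathbb E\,\mathrm{KL}(P_G\|\mu^V)\le mI+o(p)$.*

*(iii) $\mathbb E\log W_G(x)=mnI-o(np)$.*

*(iv) Let $\mathcal R$ be a deterministic family of $e^{O(p)}$ functions $R\ge1$ on $\Omega$, with means bounded by a constant. Put $\Lambda(x)=\max_{R\in\mathcal R}\prod_vR(x_v)$. Then $\mathbb E\log\Lambda(x)=o(np)$.*

*Proof.* (i) Condition on the spins at distance at least $\ell$ from $v$. Except with probability $O_\ell(p^{-1/2})$, the sign normalization does not constrain the remaining spins. Their law is then the ordinary Ising law given the spins at distance $\ell$. By local convergence, the average of $\delta_\ell(v)$ tends to the mutual information under $\nu$ between the root and level $\ell$. This tends to zero by tail triviality.

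(ii) We have $P_G\le2f_G$. By (5) and (6), the expected relative entropy is at most $\log2+\mathbb E\sum_{vw\in E}\log\kappa(\tilde X_v,\tilde X_w)$. By local convergence, this is $mI+o(p)$.

(iii) Given $G$, the quantity $\log\kappa^{\otimes n}(x_v,x_w)$ is a sum of $n$ independent bounded variables. For all but $o(p)$ edges, their common mean is $I+o(1)$. The mean absolute fluctuation of the sum is $O(\sqrt n)$, which proves the claim.

(iv) Given $G$, partition $V$ into $O_\ell(1)$ classes whose members are at mutual distance at least $\ell$. For a class $U$, the chain rule and convexity bound the relative entropy of $\tilde X_U$ with respect to $\mu^U$ by $\sum_{v\in U}\delta_\ell(v)$. Bounding a maximum by a sum and applying (4) gives

$$\mathbb E\Big[\log\max_{R\in\mathcal R}\prod_{v\in U}R(x_v)\,\Big|\,G\Big]\le n\sum_{v\in U}\delta_\ell(v)+O(p).$$

Sum over the classes, divide by $np$, and use (i). ∎

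### C. Proof of Proposition 1(a)

The next lemma is an application of Maurey's sampling argument.

**Lemma 3.** *Let $|\mathcal Y|=p^{O(1)}$ and $A:\mathcal Y^2\to[0,p^{1-\gamma}]$. For large $p$, there is a family $\mathcal N(A)$ of $e^{O(p)}$ functions $\varphi\ge1$ with the following property. For every measure $\omega$ on $\mathcal Y$ of mass at most one, some $\varphi\in\mathcal N(A)$ satisfies*

$$1+A\omega\le\varphi\le3(1+A\omega).$$

*Proof.* Assign the missing mass of $\omega$ to a dummy point at which $A$ vanishes. Draw $L=\lceil p/\log p\rceil$ independent points $y_j$, and put $\hat A=L^{-1}\sum_jA(\cdot,y_j)$. At any given point, Bernstein's inequality gives

$$\mathbb P\big(|\hat A-A\omega|>(1+A\omega)/2\big)\le2\exp\big(-L/(10p^{1-\gamma})\big).$$

By a union bound, $\varphi=2(1+\hat A)$ works for some draw. There are at most $(|\mathcal Y|+1)^L=e^{O(p)}$ possible draws. ∎

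**Lemma 4.** *Let $A_{vw}=A_{wv}\ge0$ and $u_v>0$ satisfy $\sum_{v,w}A_{vw}/(u_vu_w)\le4p^2$. Then*

$$\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\prod_{vw\in E}A_{vw}\le e^{O(p)}\prod_vu_v^d.$$

*Proof.* Factor out $\prod_vu_v^d$ using regularity, and extend the sum to all sets of $m$ edges. The remaining sum is at most $(2p^2)^m/m!=p^me^{O(p)}$. Now use (F1). ∎

For either value of $n$ in Proposition 1, we have $k\le p^{1-\gamma}$. Apply Lemma 3 to the empirical measure of the $x_v$. Since the row means of $k$ are at most one, there is $R_1\in\mathcal N(k)$, depending on $x$, such that

$$R_1\ge\frac1p\sum_wk(\cdot,x_w),\qquad\|R_1\|_1\le6.\tag{7}$$

Take $u_v=R_1(x_v)\ge1$. Then $\sum_{v,w}k(x_v,x_w)/(u_vu_w)\le p^2$. Let $\mathcal R$ consist of the members of $\mathcal N(k)$ with mean at most 6. Lemma 4 gives

$$\sum_{G'\in\mathcal G}W_{G'}(x)\le p^me^{O(p)}\Lambda(x)^d.$$

Entropy is at most cross-entropy. Hence Lemma 2(iii) and (iv) give

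$$\mathsf H(G\mid x)\le\mathbb E\log\frac{\sum_{G'}W_{G'}(x)}{W_G(x)}\le m\log p-mnI+o(p\log p).$$

This proves part (a). ∎

### D. Proof of Proposition 1(b)

Now $d\ge4$ and $n=\lfloor(2/d-\gamma)n_{\rm s}\rfloor$. Let $M=k\otimes k$, a kernel on $\Omega^2$. Then

$$B^{d/2}\le p,\qquad M\le B^2\le p^{1-\gamma}.\tag{8}$$

The second bound is the only place where $d\ge4$ is needed.

Let $\mathcal F=\{\varphi\in\mathcal N(M):\|\varphi\|_d\le6\}$. By Lemma 3,

$$\text{if }\omega\text{ has mass at most one and }\|M\omega\|_d\le1,\text{ then }M\omega\le\psi\text{ for some }\psi\in\mathcal F.\tag{9}$$

**Lemma 5** (Balancing). *For any $z_1,\dots,z_p\in\Omega^2$, there is $\varphi\in\mathcal F$ such that*

$$\Big\|\frac1p\sum_v\frac{M(\cdot,z_v)}{\varphi(z_v)}\Big\|_d\le1,\qquad\mathbb E_{y\sim\mu^n}\,\varphi(y,y)\le6\sqrt B.$$

*Proof.* Let $g$ maximize $\sum_v\log(1+Mg(z_v))$ over the compact convex set $\{g\ge0:\|g\|_r\le1\}$. For every $g'$ in this set, first-order optimality gives

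$$\frac1p\sum_v\frac{Mg'(z_v)}{1+Mg(z_v)}\le\frac1p\sum_v\frac{Mg(z_v)}{1+Mg(z_v)}\le1.$$

By the symmetry of $M$ and the duality of $L^r$ and $L^d$, the first assertion holds with $1+Mg$ in place of $\varphi$.

Since $\|g\|_1\le1$, Lemma 3 provides $\varphi\in\mathcal N(M)$ with $1+Mg\le\varphi\le3(1+Mg)$. The first assertion holds for this $\varphi$. Lemma 1 gives $\|\varphi\|_d\le6$, so $\varphi\in\mathcal F$.

For the second assertion, put $k_2(y',y'')=\mathbb E_y\,k(y',y)k(y,y'')$. Each row of $k$ is bounded by $B$ and has mean at most one. Thus Lemma 1 gives

$$\|k_2(y',\cdot)\|_d\le\|k(y',\cdot)\|_r\le B^{1/d}.$$

It follows that $\mathbb E_yMg(y,y)=\langle g,k_2\rangle\le B^{1/d}\le\sqrt B$. ∎

For a permutation $\sigma$ of $V$, let $\sigma G$ be the relabeled graph, and put

$$T_G(x)=\sum_\sigma W_{\sigma G}(x).$$

This depends on $G$ only through $[G]$. Let $Q$ be the law under which $G$ is uniform and, independently, the $x_v$ are independent with law $\mu^n$.

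**Lemma 6** (Second moment). *There is a family $\mathcal R$ as in Lemma 2(iv) such that*

$$\mathbb E_Q\big[W_G(x)\,T_G(x)\,\Lambda(x)^{-3d-1}\big]\le p^pe^{O(p)}.$$

*Proof.* Let $\mathcal P$ be the family of functions $\Psi=\max(\varphi,\psi,\psi')^d$ with $\varphi,\psi,\psi'\in\mathcal F$. For $\Psi\in\mathcal P$, put $R_\Psi(y)=\mathbb E_{y'}\Psi(y,y')$. Its mean is at most $3\cdot6^d$. Let $\mathcal R$ consist of

- all functions $R_\Psi$ with $\Psi\in\mathcal P$;
- the members of $\mathcal N(k)$ with mean at most 6;
- the functions $y\mapsto1+\varphi(y,y)/\sqrt B$, with $\varphi\in\mathcal F$, that have mean at most 7.

Fix $x$ and $\sigma$, and put $z_v=(x_v,x_{\sigma v})$. Then

$$W_G(x)W_{\sigma G}(x)=\prod_{vw\in E}M(z_v,z_w).$$

Let $S$ contain the smallest vertex of each cycle of $\sigma$, including fixed points, and put $N=V\setminus S$. We construct weights for Lemma 4.

*Pairs within $N$.* Lemma 5 and (9) give $\varphi,\psi\in\mathcal F$ with

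$$\frac1p\sum_w\frac{M(\cdot,z_w)}{\varphi(z_w)}\le\psi.\tag{10}$$

*Pairs between $N$ and $S$.* Apply Lemma 5 to the diagonal points $(x_v,x_v)$, obtaining $\varphi_0$. Put $b_v=\varphi_0(x_v,x_v)\ge1$ and $R_0(y)=1+\varphi_0(y,y)/\sqrt B$. Then $R_0\in\mathcal R$ and $b_v\le\sqrt B\,R_0(x_v)$. Define

$$F_\sigma=\frac1p\sum_w\frac{M(\cdot,(x_w,x_{\sigma w}))}{\sqrt{b_wb_{\sigma w}}},\qquad
\Gamma(w_1,\dots,w_d)=\mathbb E_y\prod_{j=1}^d\frac{k(y,x_{w_j})}{\sqrt{b_{w_j}}}.$$

Expanding the $d$th power and applying Cauchy–Schwarz gives

$$\|F_\sigma\|_d^d=p^{-d}\sum_{\mathbf w\in V^d}\Gamma(\mathbf w)\Gamma(\sigma\mathbf w)\le p^{-d}\sum_{\mathbf w\in V^d}\Gamma(\mathbf w)^2=\|F_{\rm id}\|_d^d\le1.$$

By (9), there is $\psi'\in\mathcal F$ with

$$F_\sigma\le\psi'.\tag{11}$$

*The weights.* Let $\Psi=\max(\varphi,\psi,\psi')^d$, take $R_1$ from (7), and set

$$u_v=\begin{cases}\Psi(z_v)^{1/d},&v\in N,\\[2pt] \sqrt B\,R_1(x_v)R_0(x_v)R_0(x_{\sigma v}),&v\in S.\end{cases}$$

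Consider the sum of $M(z_v,z_w)/(u_vu_w)$ over ordered pairs.

- Over $N\times N$, it is at most $p^2$ by (10).
- Over each of $N\times S$ and $S\times N$, it is at most $p^2$ by (11), because $u_w\ge\sqrt{b_wb_{\sigma w}}$ for $w\in S$.
- Over $S\times S$, it is at most $p^2$ by (7), because $M(z_v,z_w)\le Bk(x_v,x_w)$ and $u_vu_w\ge BR_1(x_v)$.

Lemma 4 therefore applies. By (8), $\prod_{v\in S}u_v^d\le p^{|S|}\Lambda(x)^{3d}$. Also $\prod_{v\in N}R_\Psi(x_v)\le\Lambda(x)$. Summing over all possible choices of $\Psi$, we obtain

$$\frac{\Lambda(x)^{-3d-1}}{|\mathcal G|}\sum_{G\in\mathcal G}W_G(x)W_{\sigma G}(x)\le e^{O(p)}p^{|S|}\sum_{\Psi\in\mathcal P}\prod_{v\in N}\frac{\Psi(x_v,x_{\sigma v})}{R_\Psi(x_v)}.\tag{12}$$

*Integration.* For fixed $\Psi$, the ratio $\Psi(y,y')/R_\Psi(y)$ is a transition density with respect to $\mu^n$. The arrows $v\to\sigma v$ with $v\in N$ form disjoint directed paths. Integrating from the end of each path shows that each product in (12) has $Q$-expectation one. Finally, $|\mathcal P|=e^{O(p)}$, and the generating function for the number of cycles gives

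$$\sum_\sigma p^{|S|}=p(p+1)\cdots(2p-1)\le(2p)^p.\qquad∎$$

Let $P$ be the true joint law of $(G,x)$. Lemma 2(ii) gives $\mathrm{KL}(P\|Q)\le mnI+o(np)$. By (4) and Lemma 6,

$$\mathbb E\log W_G+\mathbb E\log T_G-(3d+1)\mathbb E\log\Lambda\le mnI+p\log p+o(p\log p).$$

Lemma 2(iii) and (iv) now give $\mathbb E\log T_G\le p\log p+o(p\log p)$. The numbers $W_{G'}(x)/T_G(x)$, for $G'\in[G]$, sum to at most one. Hence

$$\mathsf H(G\mid x,[G])\le\mathbb E\log\frac{T_G}{W_G}\le p\log p-mnI+o(p\log p).$$

This proves part (b). ∎

### E. Proof of Theorem 1

Small conditional entropy can be converted into small error using fresh samples. The decoder below is the penalized likelihood rule of Barron and Cover [22].

**Lemma 7.** *There is $a=a(d,\lambda)>0$ with the following property. From any data $Y$ and $n'$ fresh samples of each graph, some decoder achieves*

$$\sum_i\mathbb E|E_i\setminus\hat E_i|\le\frac{\mathsf H(\mathbf G\mid Y)+1}{an'}.$$

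*Proof.* We first show that, for all $G,G'\in\mathcal G$,

$$\sum_X\sqrt{f_G(X)f_{G'}(X)}\le e^{-a|E\setminus E'|}.\tag{13}$$

Choose a set $U$ of vertices whose neighborhoods in $G$ and $G'$ differ, at mutual distance at least three in $G\cup G'$. A greedy choice gives $|U|\ge|E\setminus E'|/(d(4d^2+1))$.

Given the spins outside $U$, those in $U$ are independent in both models. Let $\beta_v\le1$ be the Hellinger affinity of the two conditional laws at $v$. By Cauchy–Schwarz, the left side of (13) is at most $(\mathbb E_{f_G}\prod_{v\in U}\beta_v^2)^{1/2}$.

Each $\beta_v$ depends only on the neighbors of $v$ in $G\cup G'$, and these neighbor sets are disjoint. For some assignment to the neighbors, the two local fields differ by at least $2\lambda$. For that assignment, $\beta_v^2\le1-a_0$ with $a_0=a_0(d,\lambda)>0$. Given all other spins, the assignment has probability at least $a_1=(1+e^{2\lambda d})^{-2d}$. Successive conditioning bounds the expectation by $(1-a_0a_1)^{|U|}$, proving (13).

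Let $q$ be the posterior of $\mathbf G$ given $Y$. Choose the tuple $\mathbf G'$ that maximizes $q(\mathbf G')^2$ times the likelihood of the fresh samples. Condition on $\mathbf G$ and $Y$, and apply Markov's inequality to the square root of each score ratio. By (13), the probability of missing at least $t$ edges in total is at most

$$\sum_{\mathbf G'}\frac{q(\mathbf G')}{q(\mathbf G)}e^{-an't}=\frac{e^{-an't}}{q(\mathbf G)}.$$

Integrate the minimum of this bound and one over $t\ge0$, and take expectations. ∎

For part (a), let $Y$ consist of the first $\lfloor(1-\gamma)n_{\rm s}\rfloor$ samples of $G_1$ and the first $\lfloor(2/d-\gamma)n_{\rm s}\rfloor$ samples of every other graph. Proposition 1 gives

$$\mathsf H(\mathbf G\mid Y)\le\mathsf H(G_1\mid Y)+\sum_{i\ge2}\mathsf H(G_i\mid Y,[G_i])\le K(\gamma+o(1))m\log p.$$

When $K=1$, only Proposition 1(a) is used.

For part (b), let $Y$ consist of the first $\lfloor(2/d-\gamma)n_{\rm s}\rfloor$ samples of every graph. Then

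$$\mathsf H(\mathbf G\mid Y)\le\log|\mathcal G|+\sum_i\mathsf H(G_i\mid Y,[G_i])\le K\Big(\frac1K+\gamma+o(1)\Big)m\log p.$$

At least $\varepsilon n_{\rm s}$ fresh samples remain for each graph. Lemma 7 gives $\mathsf{err}\le I\gamma/(a\varepsilon)+o(1)$ in part (a), and $\mathsf{err}\le I(\gamma+1/K)/(a\varepsilon)+o(1)$ in part (b). The $o(1)$ terms are uniform in $K$, and $\gamma$ is arbitrarily small. ∎

### F. Proof of Theorem 2

Two counting bounds are used here and in the converse.

**(C1)** At most $2^m(dp)^\Delta$ graphs in $\mathcal G$ omit exactly $\Delta$ edges of a given graph in $\mathcal G$. Indeed, choose the retained edges and then pair the $2\Delta$ free half-edges.

**(C2)** A graph on $V$ with $s$ components has at most $p^sd^p$ embeddings into a given graph in $\mathcal G$. Indeed, choose the image of one root per component and extend along a spanning forest.

By discarding samples, assume $n_i=\lceil(c_i+\varepsilon)n_{\rm s}/(1-6d\lambda)\rceil$. Let $C_i(vw)$ be the sum of $X_vX_w$ over the samples from $G_i$. The decoder maximizes $\sum_i\sum_{e\in E'_i}C_i(e)$ over tuples $\mathbf G'$ of mutually isomorphic graphs. By (F1), we may condition on true graphs that are $d$-connected.

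*Counting alternatives.* Put $A_i=E_i'\setminus E_i$ and $\Delta_i=|A_i|$, and let $j$ minimize $\Delta_j$. Count the choices of $G'_j$ using (C1). For $i\ne j$, choose the retained subgraph of $G_i$ in at most $2^m$ ways. By $d$-connectivity, it has at most $1+2\Delta_i/d$ components. The graph $G_i'$ is determined by an embedding of this subgraph into $G'_j$. By (C2), the number of tuples with given $(\Delta_i)$ is at most

$$e^{O(p)}p^{(1-2/d)\min_i\Delta_i+(2/d)\sum_i\Delta_i}\le e^{O(p)}p^{\sum_ic_i\Delta_i}.\tag{14}$$

The last step uses $c\in\mathcal C$.

*True edges.* Griffiths' inequality [23] gives $\mathbb EX_vX_w\ge\tanh\lambda$ on every edge. Thus

$$\mathbb E\sum_i\sum_{e\in E_i}\big(n_i\tanh\lambda-C_i(e)\big)_+\le m\sum_i\sqrt{n_i}.$$

With probability tending to one, the double sum is at most $\rho=p(\log p)^{2/3}$. On this event, every tuple that scores at least as well as the truth satisfies

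$$\sum_i\sum_{e\in A_i}C_i(e)\ge\tanh\lambda\sum_in_i\Delta_i-\rho.\tag{15}$$

*False edges.* In a zero-field ferromagnet with couplings $J_e$, the correlation $\mathbb EX_vX_w$ is at most the sum of $\prod_e\tanh J_e$ over self-avoiding paths from $v$ to $w$ [24]. Add the edges $A_i$ to $G_i$ with coupling $s\in[0,\lambda]$. The correlation across each added edge is then at most

$$s+\sum_{\ell\ge2}(2d)^{\ell-1}\lambda^\ell\le s+\tfrac52d\lambda^2.$$

Integrating over $s$ gives

$$\log\mathbb E_{f_{G_i}}\exp\Big(\lambda\sum_{vw\in A_i}X_vX_w\Big)\le\Delta_i\big(\tfrac12\lambda^2+\tfrac52d\lambda^3\big).$$

Here $h=0$ and $I\le\lambda^2/2$, so

$$\lambda\tanh\lambda-\tfrac12\lambda^2-\tfrac52d\lambda^3\ge(1-6d\lambda)I.$$

By Chernoff's bound, (15) has probability at most $e^{\lambda\rho}p^{-\sum_i(c_i+\varepsilon)\Delta_i}$.

Combine this with (14). For every fixed $\delta>0$, the probability that the decoder misses at least $\delta p$ edges is at most $o(1)+e^{O(p)+\lambda\rho}p^{-\varepsilon\delta p}$, which tends to zero. ∎

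### G. Proof of Theorem 3

By (C2), a connected graph in $\mathcal G$ has at most $pd^p$ automorphisms. Together with (F1), this gives

$$\mathsf H(G)=m\log p+O(p),\qquad\mathsf H(G\mid[G])=(1-o(1))p\log p.\tag{16}$$

Hence $\mathsf H(\mathbf G)=(m+(K-1)p)\log p-o(Kp\log p)$.

By Lemma 2(ii), the mutual information between $\mathbf G$ and all the samples is at most $(mI+o(p))\sum_in_i$. By (C1),

$$\mathsf H(G_i\mid\hat G_i)\le\mathbb E|E_i\setminus\hat E_i|\log p+O(p).$$

If $\mathsf{err}\to0$, these bounds imply

$$(mI+o(p))\sum_in_i\ge(m+(K-1)p)\log p-o(Kp\log p).$$

This is the first assertion.

For the second, condition on $[G_i]$. The samples of the other graphs are then independent of $G_i$ and its samples. For fixed $K$, the same argument gives $n_i(mI+o(p))\ge(1-o(1))p\log p$. ∎

### H. Proof of Theorem 4

We derive the failure of estimation from a small relative entropy, a principle used for Gaussian models in [25].

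Let $Y$ be constant in case (a), and let $Y=[G]$ in case (b). We may assume $\varepsilon<2/d$. Extend the data to $n'$ normalized samples $x$, where $n'$ is the sample size in Proposition 1 with $\gamma=\varepsilon/2$. That proposition and (16) give $\mathsf I(G;x\mid Y)\ge mn'I-o(p\log p)$. By Lemma 2(ii),

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x\mid Y)\,\|\,(\mu^V)^{n'}\big)=n'\,\mathbb E\,\mathrm{KL}(P_G\|\mu^V)-\mathsf I(G;x\mid Y)=o(p\log p).$$

There are $\Omega(\log p)$ samples that $\hat G$ does not use. By the chain rule, one of them, say $\tilde X$, has expected relative entropy $o(p)$ with respect to $\mu^V$, conditional on $Y$ and the earlier samples. Put

$$\Phi=\sum_{vw\in\hat E}\chi(\tilde X_v)\chi(\tilde X_w).$$

For fixed $\hat G$, this statistic has mean zero under $\mu^V$ and has bounded differences. Thus $\log\mathbb E_{\mu^V}e^{s\Phi}=O(s^2p)$. Applying (4) conditionally and optimizing over $s>0$ gives $\mathbb E\Phi\le o(p)$.

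On the other hand, $\tilde X$ and $\hat G$ are independent given $G$. Fix $\ell$, and consider the conditional mean of $\chi(\tilde X_v)\chi(\tilde X_w)$ given $G$.

- If $v$ and $w$ are at distance $j<\ell$, it equals $\theta^j+o(1)$ unless $v$ is one of $o(p)$ exceptional vertices. This follows from local convergence.
- If they are at distance at least $\ell$, its absolute value is $O(\sqrt{\delta_\ell(v)})$ by Pinsker's inequality.

Since $\hat G$ has degree $d$,

$$\mathbb E\Phi\ge\theta\,\mathbb E|E\cap\hat E|-O\Big(\mathbb E\sum_v\sqrt{\delta_\ell(v)}\Big)-o(p).$$

Divide by $p$, let $p\to\infty$ and then $\ell\to\infty$, and apply Lemma 2(i). ∎

## VI. Conclusion

For zero-field ferromagnetic Ising models on random regular graphs of fixed degree $d\ge4$, an unlabeled copy of the graph reduces the sample threshold for almost exact recovery by exactly the factor $d/2$, at every temperature. A growing number of individually unlearnable copies gives the same reduction.

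Several questions remain open. For fixed $K\ge2$ and equal sample sizes, our bounds match only up to the factor $(1-6d\lambda)^{-1}$, and only when $d\lambda\le1/10$. The all-temperature joint results do not cover $d=3$. We have not treated exact recovery or partially shared graphs. Finally, the decoders use exhaustive search, and we do not know whether the saving can be attained in polynomial time.
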